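\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\Nm}{\mathsf{N}}
\newcommand{\lo}[1]{\mathbf{#1}}

\begin{document}
\title{Counting the Agents Behind the Names:\\ The Propositional Logic of Non-Rigid Knowers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In term-modal logic the formula $K_{a}p\rightarrow K_{a}K_{a}p$ may fail for a non-rigid name $a$ even though every agent is introspective. We ask which propositional principles remain valid when there are $k$ names for exactly $n$ agents, each obeying a given modal logic $L$. If $k<n$, all logics between $\lo{T}$ and $\lo{S5}$ give the same answer, multimodal $\lo{T}$. If $k\geq n$, the answer determines $L$, provided that $L$ is Kripke complete, transitive and allows an arrow between distinct worlds. Finite axiomatizations are given, for all $n$ and $k$, when $L$ is $\lo{K4}$, $\lo{K45}$, $\lo{KD45}$, $\lo{S4}$, $\lo{S4.3}$, $\lo{S4F}$, $\lo{S4.4}$ or $\lo{S5}$. For $2\leq n\leq k$, the case of $\lo{S4.3}$ requires an axiom with at least $2^{n}$ modal subformulas, and $\lo{S4.2}$ yields a decidable logic which cannot be axiomatized with finitely many letters. For $4\leq n\leq k$ there is a dichotomy: a consistent Kripke complete extension of $\lo{S4.2}$ which is insensitive to the size of clusters yields a finitely axiomatizable logic if and only if it contains $\lo{S4.3}$.
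\end{abstract}

\begin{center}
\emph{``What's in a name?''}

-- Juliet
\end{center}

\tableofcontents

\section{Introduction}

Oedipus knows that Thebes is stricken by plague, and he knows that he knows it. So the killer of Laius knows that Thebes is stricken. Yet the killer of Laius does not know that the killer of Laius knows this, since for all he can tell the killer is far away. Hintikka \cite{Hintikka} accordingly accepted $K_{a}p\rightarrow K_{a}K_{a}p$ only on the understanding that $a$ knows who he is. Achen \cite[Section 9]{Achen} recovers the point in a term-modal logic with non-rigid constants: the formula fails on transitive frames, and Hintikka's condition $\exists xK_{a}(x=a)$ is offered as the remedy.

One might conclude that, without this remedy, the introspection of the agents cannot be seen through their names. But the semantics of \cite{Achen} has a second feature: the number of agents is fixed and finite. Suppose that there are two agents, both positively introspective, and two names $a,b$. Then
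\[
K_{a}p\rightarrow K_{a}\big(\neg(K_{a}q\leftrightarrow K_{b}q)\rightarrow K_{a}p\vee K_{b}p\big)
\]
is valid. The bearer of $a$ can reason that if $a$ and $b$ differ in what they know, then they are two agents, so that he is one of them. With three agents the argument breaks down. This suggests the question of the present paper:
\begin{quote}
If each of $n$ agents obeys the modal logic $L$, what is the propositional logic $\Nm_{n,k}(L)$ of the operators $K_{a_{1}},\dots,K_{a_{k}}$ for $k$ non-rigid names?
\end{quote}
We call it the \emph{name logic} of $L$. Throughout, $L$ is consistent and Kripke complete. The results are as follows.
\begin{enumerate}
\item There is a sharp threshold at $k=n$. Below it, every $L$ between $\lo{T}$ and $\lo{S5}$ has the same name logic (Theorem \ref{thm:few}). From it onwards, Hintikka's condition can be enforced without quantifiers or equality, and every transitive $L$ which allows an arrow between distinct worlds embeds in its name logic (Theorem \ref{thm:who}).
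\item The name logics of $\lo{K4}$, $\lo{K45}$, $\lo{KD45}$, $\lo{S4}$, $\lo{S4.3}$, $\lo{S4F}$, $\lo{S4.4}$ and $\lo{S5}$ are finitely axiomatizable for all $n,k$ (Theorems \ref{thm:basic}--\ref{thm:bounded}). For $\lo{S4.3}$ our axioms have $O(k^{2}2^{n})$ modal subformulas each, and for $2\leq n\leq k$ an axiom with at least $2^{n}$ is unavoidable (Theorem \ref{thm:length}).
\item For $2\leq n\leq k$ the name logic of $\lo{S4.2}$ is decidable, but not finitely axiomatizable (Proposition \ref{prop:dec}, Theorem \ref{thm:s42}). Here $\lo{S4.2}$ is the logic of knowledge favoured by Lenzen \cite{Lenzen} and Stalnaker \cite{Stalnaker}.
\item Let $L\supseteq\lo{S4.2}$ be insensitive to the size of clusters, and let $4\leq n\leq k$. Then $\Nm_{n,k}(L)$ is finitely axiomatizable if and only if $L\supseteq\lo{S4.3}$ (Theorem \ref{thm:dichotomy}).
\end{enumerate}

The closest earlier axiomatizations leave the number of agents unrestricted. Grove and Halpern \cite{GH} axiomatize a propositional logic of names without introspection axioms, and B\'{\i}lkov\'{a}, Christoff and Roy \cite{BCR} show that this logic does not depend on whether the agents are introspective. Theorem \ref{thm:few} is the counterpart of their observation. Wang, Seligman and Wei \cite{WS,WWS} axiomatize a richer language with rigid variables, equality and assignments, in which introspection is stated directly for variables. It is noted in \cite{WS} that names obey $\lo{T}$ but neither $\lo{4}$ nor $\lo{5}$; see also \cite{LAR}. Axioms depending on the number of agents occur in \AA{}gotnes' logic of common belief \cite{Agotnes}. We know of no earlier treatment of $\Nm_{n,k}(L)$ for $2\leq n\leq k$. Only the semantics of \cite{Achen} is used, so the incompleteness of the associated Hilbert system, found by Sawasaki \cite{Sawasaki}, does not affect us.

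Sections 2 and 3 give syntax and semantics, Section 4 the axioms, and Section 5 the lemmas on which the rest depends. Soundness and completeness are proved in Section 6, and the negative results in Section 7. Section 8 returns to knowing who.

\subsection{An Overview of the Proofs}

Call a world \emph{full} if the names have $n$ different sets of successors there. At a full world every agent has a name, whereas at any other world an agent can hide. A \emph{chart} (Definition \ref{def:chart}) is a possible accessibility relation for a single agent which agrees with some name at each full world. By the Gluing Lemma (Lemma \ref{lem:glue}), completeness amounts to finding charts in a canonical frame. For $\lo{S4.3}$ this requires a Helly-type theorem with Helly number $2^{n}$ (Lemma \ref{lem:helly}). For non-finite axiomatizability we construct finite frames which lack a chart, but acquire one as soon as any two of many worlds are identified.

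Three of the tools are borrowed. The gluing adapts the construction used for fusions of modal logics \cite{FS}; the related device of alternating between agents appears in \cite{DHZ,Agotnes}. Lemma \ref{lem:finite} uses Jankov--Fine formulas \cite{BRV}. Counting letters to refute finite axiomatizability is a standard method, used for instance in \cite{MSS}.

\section{The Language and Syntax}

Fix integers $n,k\geq1$, a set $\mathcal{A}=\{1,\dots,n\}$ of \emph{agents} and a set $CON=\{a_{1},\dots,a_{k}\}$ of \emph{names}. The symbols $a,b,c$ range over names.

\begin{defn}[Language]
Formulas are built from countably many propositional letters $p$ by
\[
\phi::=p\mid\neg\phi\mid\phi\rightarrow\phi\mid K_{a}\phi.
\]
The other connectives are defined as usual, and $P_{a}$ abbreviates $\neg K_{a}\neg$.
\end{defn}

This is a fragment of the language of \cite{Achen}, with atomic sentences in the role of letters. A \emph{normal logic} contains the tautologies and the axiom $\lo{K}$ for each name, and is closed under modus ponens, necessitation and uniform substitution. We write $\Lambda+\Gamma$ for the least normal logic containing $\Lambda\cup\Gamma$, and $\lo{K}_{k}$ for the least normal logic. Adding $P_{a}\top$ for all $a$ gives $\lo{D}_{k}$, and adding $K_{a}p\rightarrow p$ for all $a$ gives $\lo{T}_{k}$. A set $\Gamma$ \emph{axiomatizes} $\lo{K}_{k}+\Gamma$.

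\section{Semantics}

\subsection{The Logic of the Agents}

A \emph{base logic} is a consistent, Kripke complete, normal unimodal logic. The symbol $L$ always denotes one, and an \emph{$L$-frame} is a Kripke frame validating $L$. We use the standard facts \cite{BRV,CZ} that $L$-frames are closed under generated subframes, disjoint unions and bounded morphic images, and Makinson's theorem \cite{Makinson} that some one-point frame is an $L$-frame.

The $\lo{S4}$-frames are the preorders. Their \emph{clusters} are the classes of mutually accessible points, and the \emph{skeleton} of a preorder is its poset of clusters. We shall meet the following extensions of $\lo{S4}$.
\begin{center}
\begin{tabular}{ll}
$\lo{S4.2}$ & any two successors of a point have a common successor\\
$\lo{S4.3}$ & any two successors of a point are comparable\\
$\lo{S4BW}_{t}$ & no point sees $t+1$ pairwise incomparable points\\
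$\lo{S4F}$ & no point sees more than two clusters\\
$\lo{S4.4}$ & if $wRv$, $wRu$ and $w\neq v$, then $uRv$
\end{tabular}
\end{center}

\begin{defn}[Cluster-Blind Logics]
A base logic $L\supseteq\lo{S4}$ is \emph{cluster-blind} if a preorder is an $L$-frame exactly when its skeleton is. A cluster-blind logic is
\begin{enumerate}
\item \emph{bounded} if, for some $d$, no point of an $L$-frame sees more than $d$ clusters;
\item \emph{hereditary} if, whenever a finite poset is an $L$-frame, so is each of its non-empty subposets.
\end{enumerate}
\end{defn}

The logics $\lo{S4}$, $\lo{S5}$ and all those in the table except $\lo{S4.4}$ are cluster-blind. Heredity is Fine's subframe property \cite{Fine}, restricted to finite posets.

\subsection{The Logic of the Names}

A \emph{$k$-frame} is a Kripke frame $\mathcal{F}=\langle W,(S_{a})_{a\in CON}\rangle$, on which $K_{a}$ is interpreted by $S_{a}$. We write $S_{a}(w)$ for the set of $S_{a}$-successors of $w$.

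\begin{defn}[Name Logic]
An \emph{$L$-structure} is a triple $\langle W,(R_{i})_{i\in\mathcal{A}},\mathcal{I}\rangle$, where each $\langle W,R_{i}\rangle$ is an $L$-frame and $\mathcal{I}:CON\times W\rightarrow\mathcal{A}$. Its \emph{name frame} is the $k$-frame on $W$ given by
\[
S_{a}(w)=R_{\mathcal{I}(a,w)}(w).
\]
The \emph{name logic} $\Nm_{n,k}(L)$, or $\Nm(L)$ for short, is the set of formulas valid on the name frames of all $L$-structures.
\end{defn}

Truth on the name frame is truth in the sense of \cite{Achen}. Being the logic of a class of $k$-frames, $\Nm(L)$ is normal.

\begin{defn}[Views]
In a $k$-frame, the sets $S_{a}(w)$ are called \emph{views}, and $w$ \emph{owns} $S_{a}(w)$. A world is \emph{full} if it owns at least $n$ distinct views. The frame is \emph{admissible} if no world owns more than $n$. A view $X$ is a \emph{cell} if every full world in $X$ owns $X$.
\end{defn}

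\begin{lem}[Pigeonhole]\label{lem:pigeon}
Every name frame is admissible. If $v$ is full in it, then $v$ owns $R_{i}(v)$ for every agent $i$.
\end{lem}
\begin{proof}
The views owned by $v$ are among $R_{1}(v),\dots,R_{n}(v)$.
\end{proof}

\begin{prop}[Decidability]\label{prop:dec}
If $L$ is decidable, then so is $\Nm(L)$.
\end{prop}
\begin{proof}
The logic of all frames $\langle W,R_{1},\dots,R_{n}\rangle$ whose $n$ reducts are $L$-frames is decidable, because fusions preserve Kripke completeness and decidability \cite[Chapter 4]{GKWZ}. For each $a$ choose Boolean formulas $\epsilon_{a,1},\dots,\epsilon_{a,n}$ which are satisfiable, pairwise exclusive and jointly exhaustive, using separate new letters for each name. A valuation of these letters determines an interpretation $\mathcal{I}$, and every $\mathcal{I}$ so arises. Thus recursively replacing $K_{a}\phi$ by $\bigwedge_{i}(\epsilon_{a,i}\rightarrow\Box_{i}\phi)$ reduces $\Nm(L)$ to that logic.
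\end{proof}

\section{Axioms for Name Logics}

Take a letter $q_{bc}=q_{cb}$ for each pair of distinct names, and put
\[
\delta^{m}:=\bigvee_{B\subseteq CON,\ |B|=m}\ \ \bigwedge_{b,c\in B,\ b\neq c}\neg(K_{b}q_{bc}\leftrightarrow K_{c}q_{bc}).
\]
A world at which $\delta^{m}$ is true owns at least $m$ views. Let $\Delta:=\delta^{n}$, and let $\Delta_{1},\Delta_{2},\dots$ be copies of $\Delta$ in disjoint sets of letters. The axioms are the following, the last three being taken for every name $a$.
\begin{gather}
\neg\delta^{n+1}\tag{$\lo{Adm}$}\\
K_{a}p\rightarrow K_{a}\Big(\Delta\rightarrow\bigvee_{b}K_{b}p\Big)\tag{$\lo{4}^{*}$}\\
K_{a}p\wedge\bigwedge_{b}P_{a}r_{b}\rightarrow K_{a}\Big(\Delta\rightarrow\bigvee_{b}(K_{b}p\wedge P_{b}r_{b})\Big)\tag{$\lo{45}^{*}$}\\
K_{a}p\rightarrow\bigvee_{j=1}^{m}K_{a}\Big(\Delta_{j}\wedge r_{j}\rightarrow\bigvee_{b}\big(K_{b}p\wedge\bigwedge_{l=1}^{m}P_{b}r_{l}\big)\Big)\tag{$\lo{H}_{m}$}
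\end{gather}
With $\lo{Adm}$ we associate admissibility, and with the others these conditions:
\begin{description}
\item[$(4^{*})$] Every full world in a view $X$ owns a subset of $X$.
\item[$(45^{*})$] Every view is a cell.
\item[$(H_{m})$] If $B$ is a non-empty set of at most $m$ full worlds in a view $X$, then some member of $B$ owns a view $Y$ with $B\subseteq Y\subseteq X$.
\end{description}

\begin{lem}[Correspondence]\label{lem:corr}
Each of these axioms is valid on the $k$-frames satisfying its condition. The canonical frame of a consistent normal logic containing the axiom satisfies the condition.
\end{lem}
\begin{proof}
Validity is immediate for the first three. If $\lo{H}_{m}$ is false at $w$, then $p$ holds throughout $X=S_{a}(w)$, and there are full $v_{1},\dots,v_{m}\in X$ such that $v_{j}$ satisfies $r_{j}$ and falsifies the disjunction over $b$. But $(H_{m})$ gives $j,b$ with $\{v_{1},\dots,v_{m}\}\subseteq S_{b}(v_{j})\subseteq X$, making that disjunction true at $v_{j}$.

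In a canonical frame, the definition of the relations gives two facts.
\begin{enumerate}
\item[(a)] If $S_{b}(v)\not\subseteq S_{a}(w)$, there is $\psi$ with $K_{a}\psi\in w$ and $K_{b}\psi\notin v$.
\item[(b)] If $u\notin S_{b}(v)$, there is $\rho\in u$ with $P_{b}\rho\notin v$.
\end{enumerate}
By (a), a world owning $m$ views contains a substitution instance of $\delta^{m}$. This settles $\lo{Adm}$.

Suppose that one of the other conditions fails for $X=S_{a}(w)$ and full worlds $v_{1},\dots,v_{m}\in X$. Repetitions are allowed, and $m=1$ for $(4^{*})$ and $(45^{*})$. Substitute in $\Delta$, or in each $\Delta_{j}$, so as to obtain a member of $v_{j}$. Using (a) and taking a conjunction, replace $p$ by a formula $\pi$ such that $K_{a}\pi\in w$, while $K_{b}\pi\notin v_{j}$ whenever $S_{b}(v_{j})\not\subseteq X$. For $\lo{4}^{*}$ nothing more is needed. For $\lo{45}^{*}$, if $S_{b}(v_{1})\subseteq X$, pick $u\in X\setminus S_{b}(v_{1})$ and replace $r_{b}$ by the formula given by (b); replace the other $r_{b}$ by $\top$. For $\lo{H}_{m}$, use (b) and conjunction to replace $r_{l}$ by some $\rho_{l}\in v_{l}$ such that $P_{b}\rho_{l}\notin v_{j}$ whenever $v_{l}\notin S_{b}(v_{j})$. In each case the resulting instance of the axiom is false at $w$ in the canonical model, a contradiction.
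\end{proof}

Call a first-order formula \emph{positive} if it is built from $\top$, $\bot$, $x=y$ and $y\in S_{a}(x)$ by $\wedge$, $\vee$ and restricted universal quantifiers $\forall y\in S_{a}(x)$. Inclusion and equality of views are positive. Hence so are ``$x$ is not full'' and ``$S_{a}(x)$ is a cell''. The following is a special case of the theorems of Kracht and Sahlqvist \cite[Theorems 3.59 and 4.42]{BRV}.

\begin{prop}[Kracht, Sahlqvist]\label{prop:kracht}
For every positive $\alpha(w)$ there is a modal formula $\alpha^{\circ}$ which is valid on exactly the $k$-frames satisfying $\forall w\,\alpha$. The canonical frame of a consistent normal logic containing $\alpha^{\circ}$ satisfies $\forall w\,\alpha$.
\end{prop}

\section{Some Lemmas on Charts}

\begin{defn}[Chart]\label{def:chart}
Let $w$ own $X$ in a $k$-frame on $W$. An \emph{$L$-chart for $(w,X)$} consists of an $L$-frame $\langle U,R\rangle$, a point $r\in U$ and a map $f:U\rightarrow W$ such that
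\begin{enumerate}
\item $f(r)=w$ and $f[R(r)]=X$, and
\item whenever $f(u)$ is full, it owns $f[R(u)]$.
\end{enumerate}
The frame is \emph{$L$-charted} if every such pair $(w,X)$ has an $L$-chart.
\end{defn}

\begin{lem}[Gluing]\label{lem:glue}
An admissible $L$-charted $k$-frame is a bounded morphic image of the name frame of an $L$-structure. In particular it validates $\Nm(L)$.
\end{lem}
\begin{proof}
We construct in stages a set $W^{*}$, a map $h:W^{*}\rightarrow W$ and, for each agent $i$, a partition of $W^{*}$ into \emph{$i$-blocks}, each of which carries an $L$-frame. Begin with $W$, the identity map and no blocks. Every point is treated once, at the stage after its creation. At that time it lies in at most one block, the one in which it was created.

To treat $x$, let $v=h(x)$ and choose an injection $\iota_{x}$ from the views owned by $v$ into $\mathcal{A}$, as admissibility permits. If $x$ already lies in an $i$-block, with relation $R$, we impose one requirement:
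\begin{itemize}
\item If $v$ is full, it owns $h[R(x)]$ by clause 2 for charts, and $\iota_{x}$ is to send this view to $i$.
\item If $v$ is not full, it owns at most $n-1$ views, and $\iota_{x}$ is to omit $i$.
\end{itemize}
Now consider each agent $j$ such that $x$ lies in no $j$-block. If $j=\iota_{x}(Y)$, add as a $j$-block a new copy of a chart for $(v,Y)$, identify its point $r$ with $x$, and extend $h$ by the map of the chart. If $j$ is not a value of $\iota_{x}$, make $\{x\}$ a $j$-block carrying a one-point $L$-frame. Finally put $\mathcal{I}(a,x)=\iota_{x}(S_{a}(v))$.

After $\omega$ stages every point lies in exactly one $i$-block for each $i$. Let $R_{i}$ be the union of the relations of the $i$-blocks. Then $\langle W^{*},R_{i}\rangle$ is a disjoint union of $L$-frames. The map $h$ is onto, and by construction $h[R_{\mathcal{I}(a,x)}(x)]=S_{a}(h(x))$ for all $a$ and $x$.
\end{proof}

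\begin{lem}[Finite Frames]\label{lem:finite}
Let $L\supseteq\lo{K4}$. A finite $k$-frame validating $\Nm(L)$ is $L$-charted.
\end{lem}
\begin{proof}
Take a letter $p_{v}$ for each world $v$. Let $\zeta$ say that exactly one $p_{v}$ is true and that, for all $v$ and $b$,
\[
p_{v}\rightarrow\bigwedge_{u\in S_{b}(v)}P_{b}p_{u}\wedge\bigwedge_{u\notin S_{b}(v)}\neg P_{b}p_{u}.
\]
Given $w$ and $a$, the formula $p_{w}\wedge\zeta\wedge K_{a}\zeta$ is satisfiable on the frame. So it is true at some point $r$ of a model on an $L$-structure. Put $i=\mathcal{I}(a,r)$ and $U=\{r\}\cup R_{i}(r)$. By transitivity, $U$ is a generated subframe for $R_{i}$, hence an $L$-frame. As $\zeta$ holds on $U$, we may let $f(u)$ be the unique $v$ with $p_{v}$ true at $u$.

For $u\in U$, the formula $\zeta$ says that $S_{b}(f(u))$ consists of those $v$ for which $P_{b}p_{v}$ is true at $u$. Therefore $f[R_{i}(u)]=S_{b}(f(u))$ whenever $\mathcal{I}(b,u)=i$, which gives clause 1. It also follows that names with distinct views at $f(u)$ denote distinct agents at $u$. So if $f(u)$ is full, some name denotes $i$ at $u$, which gives clause 2.
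\end{proof}

It remains to provide ways of making charts.

\begin{lem}[Cells]\label{lem:cell}
If $w$ owns a cell $X$, then $(w,X)$ has a $\lo{K45}$-chart, and a $\lo{KD45}$-chart if $X\neq\emptyset$. If $w\in X$, it has a chart consisting of a single cluster. This is an $L$-chart for every $L\subseteq\lo{S5}$ and every cluster-blind $L$.
\end{lem}
\begin{proof}
For the first claim take $U=\{r\}\cup X$ with $r$ new, $R=U\times X$, $f(r)=w$, and $f$ the identity on $X$. For the second take $U=X$, $R=X\times X$ and $r=w$.
\end{proof}

\begin{defn}[System]
In a reflexive $k$-frame, say that $v$ \emph{fits} a set $Y$ if $v\in Y$ and $v$ either owns $Y$ or is not full. A \emph{system} over a poset $Q$ is a family $(Y_{s})_{s\in Q}$ of sets of worlds such that
\begin{enumerate}
\item $s\leq s'$ implies $Y_{s'}\subseteq Y_{s}$,
\item each $Y_{s}$ is fitted by some world, and
\item every $v\in Y_{s}$ fits $Y_{s'}$ for some $s'\geq s$.
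\end{enumerate}
\end{defn}

Clause 2 is automatic when $Y_{s}$ is a view, and clause 3 is automatic when $v$ is not full.

\begin{lem}[Systems]\label{lem:system}
Let $L$ be cluster-blind, and let $(Y_{s})$ be a system over a poset which is an $L$-frame. If $w$ owns $Y_{o}$, then $(w,Y_{o})$ has an $L$-chart.
\end{lem}
\begin{proof}
Let $U=\{(v,s)\mid v\text{ fits }Y_{s}\}$, with $(v,s)R(v',s')$ iff $s\leq s'$. By clause 2 its skeleton is the given poset. Put $f(v,s)=v$ and $r=(w,o)$. Clauses 1 and 3 give $f[R(v,s)]=Y_{s}$, and $v$ owns this set if it is full.
\end{proof}

\section{Soundness and Completeness}

Each proof that a normal logic $\Lambda$ equals $\Nm(L)$ has two parts. For soundness we check the relevant frame conditions on name frames. Admissibility holds by Lemma \ref{lem:pigeon}, and reflexivity and seriality plainly pass from the $R_{i}$ to the $S_{a}$. For completeness we show that the canonical frame of $\Lambda$ is admissible and $L$-charted. By Lemma \ref{lem:glue} it then validates $\Nm(L)$, whence $\Nm(L)\subseteq\Lambda$.

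\subsection{Positive and Negative Introspection}

\begin{thm}[Fewer Names than Agents]\label{thm:few}
Let $k<n$. Then $\Nm(L)$ is $\lo{K}_{k}$ if $L\subseteq\lo{K45}$, it is $\lo{D}_{k}$ if $\lo{D}\subseteq L\subseteq\lo{KD45}$, and it is $\lo{T}_{k}$ if $\lo{T}\subseteq L\subseteq\lo{S5}$.
\end{thm}
\begin{proof}
No world of any $k$-frame is full. So the canonical frame is admissible, each of its views is a cell, and Lemma \ref{lem:cell} applies.
\end{proof}

\begin{thm}[Completeness for Introspective Agents]\label{thm:basic}
For all $n$ and $k$,
\begin{align*}
\Nm(\lo{K4}) & =\lo{K}_{k}+\lo{Adm}+\lo{4}^{*}, & \Nm(\lo{K45}) & =\lo{K}_{k}+\lo{Adm}+\lo{45}^{*},\\
\Nm(\lo{S4}) & =\lo{T}_{k}+\lo{Adm}+\lo{4}^{*}, & \Nm(\lo{KD45}) & =\lo{D}_{k}+\lo{Adm}+\lo{45}^{*},\\
 &  & \Nm(\lo{S5}) & =\lo{T}_{k}+\lo{Adm}+\lo{45}^{*}.
\end{align*}
\end{thm}
\begin{proof}
In a name frame, a full $v\in R_{i}(w)$ owns $R_{i}(v)$. This is a subset of $R_{i}(w)$ if $R_{i}$ is transitive, and equals it if $R_{i}$ is also Euclidean. Soundness follows by Lemma \ref{lem:corr}.

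Completeness for the right column follows from Lemmas \ref{lem:corr} and \ref{lem:cell}. For the left column, the canonical frame satisfies $(4^{*})$. Let $U$ consist of the pairs $(v,Y)$ where $Y$ is a view and $v$ either owns $Y$ or is not full. Put
\[
(v,Y)R(v',Y')\quad\text{iff}\quad v'\in Y\text{ and }Y'\subseteq Y,
\]
and $f(v,Y)=v$. The relation is transitive, and $f[R(v,Y)]=Y$ by $(4^{*})$. With $r=(w,X)$ this is a $\lo{K4}$-chart for $(w,X)$. For $\lo{S4}$, keep only the pairs with $v\in Y$. The relation becomes reflexive, and the argument is unchanged since every world now belongs to the views it owns.
\end{proof}

\subsection{The Logic $\lo{S4.3}$}

For one relation, comparability of any two successors implies that every finite set of successors has a member which sees them all. With names, each world offers $n$ candidates for its set of successors, and two worlds no longer suffice. The next lemma shows that $2^{n}$ do.

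\begin{lem}[Helly Lemma]\label{lem:helly}
An admissible $k$-frame satisfying $(H_{2^{n}})$ satisfies $(H_{m})$ for every $m$.
\end{lem}
\begin{proof}
Suppose that $m\geq2$, that $(H_{m-1})$ holds, and that $(H_{m})$ fails for $B\subseteq X$. Then $|B|=m$, and it suffices to show $m\leq2^{n}$.

A \emph{trace of $v\in B$} is a set $Y\cap B$, where $v$ owns $Y$ and $Y\subseteq X$. Each $v$ has at most $n$ traces, and $B$ is not a trace. By $(H_{m-1})$, each of the $m$ sets $B\setminus\{x\}$ with $x\in B$ is therefore a trace.

We assign to every non-empty trace $T$ a \emph{parent} $T^{-}\subsetneq T$, either a trace or empty, such that
\begin{equation}
T\text{ is a trace of every member of }T\setminus T^{-}.\label{eq:parent}
\end{equation}
Write $T=Y\cap B$ for a view $Y\subseteq X$, and let $D$ be the set of those $v\in T$ of which $T$ is not a trace. If $D$ is empty, put $T^{-}=\emptyset$. Otherwise $(H_{m-1})$, applied to $D\subseteq Y$, gives a view $Z$ owned by a member of $D$ with $D\subseteq Z\subseteq Y$. Put $T^{-}=Z\cap B$. It differs from $T$ because it is a trace of a member of $D$, and (\ref{eq:parent}) holds because $D\subseteq T^{-}$.

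The sets $B\setminus\{x\}$ and their ancestors form a finite tree with root $\emptyset$. Sets grow strictly along branches, so its leaves are exactly the $m$ sets $B\setminus\{x\}$. Walk from the root to a leaf, always moving to a child whose subtree has the most leaves. Let $B\setminus\{x\}$ be the leaf reached, and let $d_{1},\dots,d_{t}$ be the numbers of children of the preceding nodes of the walk. Then
\[
m\leq d_{1}\cdots d_{t}\leq2^{e},\qquad\text{where }e=\sum_{j}(d_{j}-1).
\]
There are $e$ pairwise disjoint subtrees branching off the walk. Each has a leaf $B\setminus\{y\}$ with $y\neq x$, and this leaf contains $x$. No node of the walk contains $x$. Hence each of these subtrees has a node $T$ with $x\in T\setminus T^{-}$. By (\ref{eq:parent}), $x$ has at least $e$ traces, so $e\leq n$.
\end{proof}

\begin{lem}[Chains]\label{lem:chain}
A reflexive $k$-frame satisfying $(H_{m})$ for every $m$ is $\lo{S4.3}$-charted.
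\end{lem}
\begin{proof}
Let $B$ be a set of full worlds in a view $X$. A \emph{selection on $B$ inside $X$} assigns to each $v\in B$ a view $g(v)\subseteq X$ owned by $v$, in such a way that for all $u,v\in B$
\begin{enumerate}
\item[(a)] one of $g(u),g(v)$ includes the other, and
\item[(b)] $u\in g(v)$ implies $g(u)\subseteq g(v)$.
\end{enumerate}
We first find selections for finite $B$, by induction on $|B|$ and for all $X$ at once. The empty case is trivial. Otherwise, by $(H_{|B|})$, there is a view $Y$ owned by a member of $B$ with $B\subseteq Y\subseteq X$. There are finitely many such views, and we choose a minimal one. Let $D$ be the set of members of $B$ which do not own $Y$. If $D$ is empty, let $g$ be constantly $Y$. If not, some member of $D$ owns a view $Z$ with $D\subseteq Z\subseteq Y$. Then $Z\neq Y$, so $B\not\subseteq Z$ by minimality. By induction there is a selection $g$ on $B\cap Z$ inside $Z$. Extend it by $g(v)=Y$ for $v\in B\setminus Z$. Condition (a) is clear. Condition (b) is clear for $v\notin Z$, and for $v\in Z$ it is inherited, since then $u\in g(v)$ forces $u\in Z$.

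Now let $B$ be the set of all full worlds in $X$. Each $g(v)$ ranges over a finite set, and each requirement concerns at most two worlds. By compactness there is a selection $g$ on $B$ inside $X$. The views $X$ and $g(v)$, ordered by reverse inclusion, form a chain by (a) and a system by (b). Lemma \ref{lem:system} applies.
\end{proof}

\begin{thm}[Completeness for $\lo{S4.3}$]\label{thm:s43}
For all $n$ and $k$,
\[
\Nm(\lo{S4.3})=\lo{T}_{k}+\lo{Adm}+\lo{H}_{2^{n}}.
\]
\end{thm}
\begin{proof}
In an $\lo{S4.3}$-structure, a finite non-empty $B\subseteq R_{i}(w)$ has a member $v$ with $B\subseteq R_{i}(v)\subseteq R_{i}(w)$. If $v$ is full, it owns $R_{i}(v)$. So name frames satisfy every $(H_{m})$, which gives soundness. Completeness follows from Lemmas \ref{lem:corr}, \ref{lem:helly} and \ref{lem:chain}.
\end{proof}

\subsection{Logics with Few Clusters}

\begin{thm}[Bounded Logics]\label{thm:bounded}
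Let $L$ be cluster-blind, bounded and hereditary, as for instance $\lo{S4F}$ is, or let $L=\lo{S4.4}$. Then $\Nm(L)$ is finitely axiomatizable for all $n$ and $k$.
\end{thm}
\begin{proof}
In both cases we give a positive condition $\alpha(w)$ which holds throughout name frames, and which makes a reflexive $k$-frame $L$-charted. By Proposition \ref{prop:kracht} it follows that $\Nm(L)=\lo{T}_{k}+\lo{Adm}+\alpha^{\circ}$.

\medskip\noindent\textbf{Bounded logics.}
Let $d$ be the bound, and let $\mathcal{Q}_{t}$ be the finite set of partial orders on $\{1,\dots,t\}$ which are $L$-frames, for $t\leq d$. Put $\mathcal{Q}_{d+1}=\emptyset$. For $Q\in\mathcal{Q}_{t}$ and expressions $Y_{s}$ of the form $S_{b}(x)$, define $\Phi_{Q}(Y_{1},\dots,Y_{t})$ by downward recursion on $t$. It says that $Y_{s'}\subseteq Y_{s}$ whenever $s\leq_{Q}s'$, and that for each $s$ and all $v\in Y_{s}$ one of the following holds:
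\begin{enumerate}
\item[(a)] $v$ is not full;
\item[(b)] $S_{b}(v)=Y_{s'}$ for some $b$ and some $s'\geq_{Q}s$;
\item[(c)] $\Phi_{Q'}(Y_{1},\dots,Y_{t},S_{b}(v))$ for some $b$ and some $Q'\in\mathcal{Q}_{t+1}$.
\end{enumerate}
This is positive. Let $\alpha(w)$ be $\bigwedge_{a}\Phi_{\{1\}}(S_{a}(w))$.

In an $L$-structure, take distinct $R_{i}$-clusters $C_{1},\dots,C_{t}$ within $R_{i}(w)$. The order $Q$ which they induce is in $\mathcal{Q}_{t}$, as $L$ is bounded and hereditary. Suppose that the successor set $Y_{s}$ of each $C_{s}$ is a view. We claim that $\Phi_{Q}(Y_{1},\dots,Y_{t})$ holds, by downward induction on $t$. The inclusions are clear, and a full $v\in Y_{s}$ owns $R_{i}(v)$. If the cluster of $v$ is on the list, (b) holds. Otherwise append it to the list, and (c) holds by induction. The case $t=1$ gives $\alpha$.

Conversely, let $\alpha(w)$ hold in a reflexive $k$-frame, and let $w$ own $X$. Take the largest $t$ such that $\Phi_{Q}(Y_{1},\dots,Y_{t})$ holds for some $Q\in\mathcal{Q}_{t}$ and some views with $Y_{1}=X$. Then (c) never holds, so $(Y_{s})$ is a system over $Q$. Lemma \ref{lem:system} gives a chart.

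\medskip\noindent\textbf{The logic $\lo{S4.4}$.}
Let $\alpha(w)$ say, of each view $X$ owned by $w$, that every full $v\in X\setminus\{w\}$ owns a cell $Y$ with $X\setminus\{w\}\subseteq Y\subseteq X$. This is positive. It holds in a name frame with $X=R_{i}(w)$ and $Y=R_{i}(v)$: the condition for $\lo{S4.4}$ gives $X\setminus\{w\}\subseteq Y$, and it gives $R_{i}(u)=Y$ for every $u\in Y$.

Conversely, assume $\alpha(w)$ in a reflexive $k$-frame. If $X\setminus\{w\}$ has no full member, then $X$ is a cell and Lemma \ref{lem:cell} applies. Otherwise take a cell $Y$ as above. A new reflexive point $r$, mapped to $w$ and followed by the cluster $Y$, is an $\lo{S4.4}$-chart for $(w,X)$.
\end{proof}

\section{Applications of Charts: The Limits of Axiomatization}

In the constructions of this section $2\leq n\leq k$. We specify an admissible $k$-frame by listing between $1$ and $n$ views for each world, and assign them to the names in any way that uses them all. A world with a single view is not full.

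In a chart for $(w,X)$ whose relation is a preorder, call $f[R(u)]$ the \emph{image} of $u\in R(r)$. Images are subsets of $X$ and shrink along $R$. We repeatedly use the following consequence of Definition \ref{def:chart}:
\begin{quote}
$(\dagger)$\quad If a full world $v$ lies in the image of $u$, then $u$ sees a point $u'$ with $f(u')=v$. The image of $u'$ is owned by $v$ and is included in the image of $u$.
\end{quote}

\subsection{The Length of Axioms}

The axiom $\lo{H}_{2^{n}}$ has $O(k^{2}2^{n})$ distinct subformulas of the form $K_{a}\psi$, which we call \emph{modal subformulas}. This is optimal up to a factor $O(k^{2})$.

\begin{thm}[Exponential Lower Bound]\label{thm:length}
Let $2\leq n\leq k$. Every axiomatization of $\Nm(\lo{S4.3})$ contains a formula with at least $2^{n}$ distinct modal subformulas.
\end{thm}
\begin{proof}
Let $B=\{0,1\}^{n}$. For a non-empty binary word $s$ of length at most $n$, let $T_{s}$ be the set of words in $B$ which do not begin with $s$. The frame $\mathcal{F}$ has worlds $B\cup\{w\}$. The only view of $w$ is $B\cup\{w\}$. A word $x\in B$ owns the $n$ sets
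\[
T_{x_{1}\dots x_{j-1}(1-x_{j})},\qquad j=1,\dots,n.
\]
These are distinct and contain $x$, so $\mathcal{F}$ is reflexive and every word is full.

In an $\lo{S4.3}$-chart for $(w,B\cup\{w\})$, pick in $R(r)$ one preimage of each word. One of the chosen points sees all of them, so some word owns a view including $B$. There is no such view. By Lemma \ref{lem:finite}, $\mathcal{F}$ does not validate $\Nm(\lo{S4.3})$.

For $y\in B$ let $\mathcal{F}_{y}$ arise by shrinking the view of $w$ to $\{w\}\cup T_{y}$, that is, by removing $y$ from it. For any $s$, the sets $T_{t}$ with $t$ a non-empty prefix of $s$ form a chain of views. They form a system: if $x\in T_{t}$ and $t'$ is the shortest prefix of $t$ which is not a prefix of $x$, then $x$ owns $T_{t'}\subseteq T_{t}$. For $s=y$ we may add $\{w\}\cup T_{y}$ to this system. So $\mathcal{F}_{y}$ is $\lo{S4.3}$-charted and validates $\Nm(\lo{S4.3})$.

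Any axiomatization contains a formula $\gamma$ which fails on $\mathcal{F}$ under some valuation. For each subformula $K_{a}\psi$ of $\gamma$ which is false at $w$, choose a world where $\psi$ is false. If $\gamma$ has fewer than $2^{n}$ modal subformulas, some $y\in B$ is not chosen. By induction, passing to $\mathcal{F}_{y}$ changes the truth value of no subformula of $\gamma$ at any world. So $\gamma$ fails on $\mathcal{F}_{y}$, a contradiction.
\end{proof}

\subsection{Failure of Finite Axiomatizability}

A \emph{leaf} is a world whose only view is its own singleton. Identifying two leaves, and replacing each view by its image, is a bounded morphism. It preserves admissibility, and it turns cells into cells and systems into systems.

\begin{lem}[Twin Leaves]\label{lem:twin}
Let $L\supseteq\lo{K4}$. Suppose that for every $m\geq2$ there is a finite admissible $k$-frame with leaves $u_{1},\dots,u_{m}$ which is not $L$-charted, but becomes so whenever two of these leaves are identified. Then $\Nm(L)$ cannot be axiomatized with finitely many letters.
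\end{lem}
\begin{proof}
Let $\Gamma\subseteq\Nm(L)$ use $l$ letters, and take the frame for some $m>2^{l}$. Under any valuation, two of the $u_{j}$ agree on these letters. Identifying them is a bounded morphism of models, onto a model whose frame validates $\Gamma$ by Lemma \ref{lem:glue}. So the original frame validates $\Gamma$. By Lemma \ref{lem:finite} it does not validate $\Nm(L)$.
\end{proof}

All frames below are reflexive and contain additional leaves $e_{1},\dots,e_{n}$. To \emph{pad} a world $v$ is to give it further views $\{v,e_{1}\},\{v,e_{2}\},\dots$ until it is full. A view consisting of its owner and some leaves is a cell, so it has a chart by Lemma \ref{lem:cell} and needs no further attention. After an identification we keep the same symbols for the images of sets.

\begin{thm}[Convergence and Width]\label{thm:s42}
Let $2\leq n\leq k$, and let $L$ be $\lo{S4.2}$, or $\lo{S4BW}_{t}$ for some $t\geq2$. Then $\Nm(L)$ cannot be axiomatized with finitely many letters. In particular it is not finitely axiomatizable.
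\end{thm}
\begin{proof}
We supply the frames required by Lemma \ref{lem:twin}.

\medskip\noindent\textbf{The logic $\lo{S4.2}$.}
Take leaves $u_{1},\dots,u_{m}$ and worlds $w,v_{1},\dots,v_{m}$. The only view of $w$ is the set $X$ of these $2m+1$ worlds. Give $v_{j}$ the view
\[
Y_{j}=\{v_{j}\}\cup\{u_{l}\mid l\neq j\}
\]
and pad it. All views other than $X$ are cells.

By $(\dagger)$, an $\lo{S4.2}$-chart for $(w,X)$ would have points in $R(r)$ with images $Y_{1},\dots,Y_{m}$. These finitely many points have a common successor, which $f$ would map into $Y_{1}\cap\dots\cap Y_{m}=\emptyset$. So there is no chart.

If two of the $u_{l}$ are identified, the resulting leaf $u$ belongs to every $Y_{j}$. Then $X,Y_{1},\dots,Y_{m},\{u\}$ form a system over the poset consisting of a least point, an antichain of $m$ points and a greatest point. This poset is an $\lo{S4.2}$-frame, so Lemma \ref{lem:system} gives a chart.

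\medskip\noindent\textbf{The logic $\lo{S4BW}_{t}$.}
Take leaves $u_{0},\dots,u_{m}$ and worlds $w$, $x$, $y$, $v_{1},\dots,v_{m+1}$, $z_{1},\dots,z_{t-1}$. Put
\begin{align*}
A_{j} & =\{x,y,v_{1},\dots,v_{j}\}\cup\{u_{l}\mid l\leq j-2\} &  & (1\leq j\leq m+1),\\
B_{j} & =\{x,y,v_{1},\dots,v_{j}\}\cup\{u_{l}\mid l\leq j\} &  & (0\leq j\leq m).
\end{align*}
Let $v_{j}$ own $A_{j}$ and, if $j\leq m$, also $B_{j}$. Let $x$ own $\{x\}$ and $B_{0}$, let $y$ own $\{y\}$ and $B_{0}$, and let $z_{l}$ own $\{z_{l}\}$. Pad all of these worlds. The only view of $w$ is $X=A_{m+1}\cup\{w,z_{1},\dots,z_{t-1}\}$.

Since $u_{j}\in B_{j}\setminus A_{j+1}$, repeated use of $(\dagger)$ shows that a chart for $(w,X)$ has points in $R(r)$ with images $A_{m+1},A_{m},\dots,A_{1}$, and then points with images $\{x\}$ and $\{y\}$. It also has points with images $\{z_{1}\},\dots,\{z_{t-1}\}$. The last $t+1$ points are pairwise incomparable, so there is no $\lo{S4BW}_{t}$-chart.

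The sets $B_{j}\supseteq\dots\supseteq B_{0}$ form a system over a chain. The sets $A_{j}\supseteq\dots\supseteq A_{1}$, together with $\{x\}$ and $\{y\}$, form a system over a poset of width two. So only $X$ lacks a chart. Now identify $u_{i}$ with $u_{j}$, where $1\leq i<j\leq m$. Then $B_{j}\subseteq A_{j+1}$, and the chain
\[
X\supseteq A_{m+1}\supseteq\dots\supseteq A_{j+1}\supseteq B_{j}\supseteq\dots\supseteq B_{0},
\]
together with the $t-1$ subsets $\{z_{l}\}$ of $X$, is a system over a poset of width $t$.
\end{proof}

The case of $\lo{S4.2}$ is an instance of a general obstruction, which appears once there are enough agents.

\begin{thm}[Heredity is Necessary]\label{thm:hered}
Let $L$ be cluster-blind. Let $Q$ be a finite poset with least element $o$, and let $t\neq o$ be an element with $d$ immediate predecessors. Suppose that $Q$ is an $L$-frame and $Q'=Q\setminus\{t\}$ is not. If $d+2\leq n\leq k$, then $\Nm(L)$ cannot be axiomatized with finitely many letters.
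\end{thm}
\begin{proof}
Again we use Lemma \ref{lem:twin}. Take leaves $u_{1},\dots,u_{m}$, the points of $Q'$, and a set of new worlds $Z=\{z_{ij}\mid1\leq i<j\leq m\}$. For $s\in Q'$ put
\[
Y_{s}=\begin{cases}
\{s'\in Q'\mid s'\geq s\}\cup Z & \text{if }s<t,\\
\{s'\in Q'\mid s'\geq s\} & \text{otherwise.}
\end{cases}
\]
Then $Y_{s'}\subseteq Y_{s}$ iff $s\leq s'$, and $Y_{o}=Q'\cup Z$. Let $s$ own $Y_{s}$. Let $z_{ij}$ own $\{z_{ij},u_{i}\}$, $\{z_{ij},u_{j}\}$, and the $d$ sets $Y_{s}$ where $s$ is an immediate predecessor of $t$. Pad all worlds of $Q'\cup Z$.

Suppose that $(o,Y_{o})$ has an $L$-chart. Every world in $Y_{o}$ is full, and the only views included in $Y_{o}$ are the $Y_{s}$. So the image of each $u\in R(r)$ is $Y_{g(u)}$ for a unique $g(u)\in Q'$. The map $g$ is monotone because images shrink, and $g(r)=o$. If $s\geq g(u)$ in $Q'$, then $s$ lies in the image of $u$, and $(\dagger)$ gives $u'\in R(u)$ with $g(u')=s$. Thus $g$ is a bounded morphism from the generated subframe $R(r)$ onto $Q'$. This is impossible, since $Q'$ is not an $L$-frame.

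Now identify $u_{i}$ with $u_{j}$. Two views of $z_{ij}$ coincide, so $z_{ij}$ is no longer full. It therefore fits the set
\[
Y_{t}=\{z_{ij}\}\cup\{s\in Q'\mid s>t\}.
\]
We claim that $(Y_{s})_{s\in Q}$ is a system over $Q$. Clauses 1 and 2 are clear. For clause 3, a point $s'\in Q'$ in $Y_{s}$ satisfies $s'\geq s$ and fits $Y_{s'}$. A member of $Z$ lying in $Y_{s}$ with $s<t$ owns $Y_{s'}$ for an immediate predecessor $s'\geq s$ of $t$. The only member of $Z$ in $Y_{t}$ is $z_{ij}$, which fits it. By Lemma \ref{lem:system}, the views $Y_{s}$ with $s\in Q'$ now have charts at all their owners. The remaining views are cells.
\end{proof}

\subsection{The Dichotomy}

\begin{thm}[Dichotomy]\label{thm:dichotomy}
Let $L\supseteq\lo{S4.2}$ be a cluster-blind base logic.
\begin{enumerate}
\item If $L\supseteq\lo{S4.3}$, then $\Nm_{n,k}(L)$ is finitely axiomatizable for all $n$ and $k$.
\item Otherwise, whenever $4\leq n\leq k$, it cannot be axiomatized with finitely many letters.
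\end{enumerate}
\end{thm}
\begin{proof}
1. The logic $L$ is hereditary. Indeed, validity is determined by point-generated subframes. In a finite poset validating $L$ these are chains, and passing to a subposet can only shorten them. A shorter chain is isomorphic to a generated subframe of a longer one. So if $L$ is bounded, Theorem \ref{thm:bounded} applies.

If $L$ is not bounded, every finite chain is a bounded morphic image of a generated subframe of an $L$-frame. Since $L$ is cluster-blind, every finite total preorder is then an $L$-frame. These frames determine $\lo{S4.3}$ \cite{CZ}, so $L=\lo{S4.3}$ and Theorem \ref{thm:s43} applies.

2. By Kripke completeness, some point-generated $L$-frame has incomparable points $x$ and $y$. They have a common successor $z$, which sees neither of them. Send each point to the set of those among $x,y$ which it sees. This is a monotone map onto the poset $Q$ of subsets of $\{x,y\}$ under reverse inclusion. It is a bounded morphism, the back condition being witnessed by $x$, $y$, $z$ or the point itself. Hence the four-element diamond $Q$ is an $L$-frame. Its greatest element has two immediate predecessors, and deleting it leaves a poset which is not an $\lo{S4.2}$-frame. Apply Theorem \ref{thm:hered} with $d=2$.
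\end{proof}

For bounded logics the assumption $L\supseteq\lo{S4.2}$ can be dropped.

\begin{cor}[Dichotomy for Bounded Logics]
A bounded cluster-blind logic $L$ has finitely axiomatizable name logics for all $n$ and $k$ if and only if it is hereditary.
\end{cor}
\begin{proof}
One direction is Theorem \ref{thm:bounded}. If $L$ is not hereditary, delete points one at a time to find a finite poset $Q$ validating $L$ and a point $t$ such that $Q\setminus\{t\}$ does not. Some point $o$ generates a subframe of $Q\setminus\{t\}$ which is not an $L$-frame, and necessarily $o<t$. Theorem \ref{thm:hered} applies to $\{s\in Q\mid s\geq o\}$ for all large $n\leq k$.
\end{proof}

\section{Knowing Who Revisited}

Hintikka's condition $\exists xK_{a}(x=a)$ uses a quantifier and equality. When there are at least as many names as agents, a propositional formula can do its work. Let $k\geq n$, and put
\[
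\theta:=\bigwedge_{j\leq n}K_{a_{j}}q_{j}\wedge\bigwedge_{l<j\leq n}\neg K_{a_{j}}q_{l},\qquad\chi:=K_{a_{1}}q_{1}\wedge K_{a_{1}}\theta.
\]
For a unimodal formula $\phi$, let $\phi^{a_{1}}$ be the result of writing $K_{a_{1}}$ for $\Box$.

\begin{thm}[Knowing Who by Elimination]\label{thm:who}
Let $k\geq n$ and $L\supseteq\lo{K4}$.
\begin{enumerate}
\item If $\chi$ is true at $w$ in a model on an $L$-structure, then $\mathcal{I}(a_{1},v)=\mathcal{I}(a_{1},w)$ for all $v\in S_{a_{1}}(w)$. In particular $\exists xK_{a_{1}}(x=a_{1})$ is true at $w$.
\item Suppose that some $L$-frame has an arrow between distinct points. Then for every unimodal $\phi$ not containing $q_{1},\dots,q_{n}$,
\[
\phi\in L\quad\text{iff}\quad(\chi\rightarrow\phi^{a_{1}})\in\Nm(L).
\]
Consequently, distinct logics of this kind have distinct name logics.
\end{enumerate}
\end{thm}
\begin{proof}
1. Let $i=\mathcal{I}(a_{1},w)$ and $v\in R_{i}(w)$. Since $\theta$ is true at $v$, the names $a_{1},\dots,a_{n}$ denote distinct agents there. So $i=\mathcal{I}(a_{j},v)$ for some $j\leq n$. By transitivity $R_{i}(v)\subseteq R_{i}(w)$, so $K_{a_{j}}q_{1}$ is true at $v$. Now $\theta$ forces $j=1$.

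2. Let $\phi\in L$, and let $\chi$ be true at $w$. By part 1, the relation $S_{a_{1}}$ agrees with $R_{i}$ on $\{w\}\cup R_{i}(w)$, which is a generated subframe of the $L$-frame $\langle W,R_{i}\rangle$. So $\phi^{a_{1}}$ is true at $w$.

Conversely, let $\phi$ be false at $w$ in a model on an $L$-frame $\langle U,R\rangle$. Let $E$ be an $L$-frame with an arrow from $x$ to some $y\neq x$. For each $u\in U$ and $2\leq j\leq n$, attach a new copy $E_{u,j}$ of $E$, identifying its $x$ with $u$. Let $R_{1}$ be $R$ on $U$, and let $R_{j}$ be given by the frames $E_{u,j}$. Complete each relation by one-point $L$-frames on the remaining worlds. Let $a_{j}$ denote $j$ everywhere for $j\leq n$, and interpret any other names arbitrarily. Keep the valuation of the letters of $\phi$ on $U$. Make $q_{1}$ true exactly on $U$, and for $j\geq2$ make $q_{j}$ true exactly on $\bigcup_{u}E_{u,j}$. The copy of $y$ in $E_{u,j}$ falsifies every $q_{l}$ with $l<j$, so $\theta$ holds throughout $U$. Hence $\chi$ is true and $\phi^{a_{1}}$ is false at $w$.
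\end{proof}

Compare this with Theorem \ref{thm:few}. With $n-1$ names, no formula of our language distinguishes $\lo{S5}$-agents from agents without any introspection. With $n$ names, the language distinguishes $\lo{S4}$, $\lo{S5}$ and all the Kripke complete logics between them.

\section{Conclusion}

We have determined what remains of the usual logics of knowledge and belief when a fixed number of agents are referred to by non-rigid names. Of the six logics $\lo{S4}$, $\lo{S4.2}$, $\lo{S4.3}$, $\lo{S4F}$, $\lo{S4.4}$ and $\lo{S5}$, all but $\lo{S4.2}$ have finitely axiomatizable name logics for every $n$ and $k$. For $2\leq n\leq k$ the name logic of $\lo{S4.2}$ has no finite axiomatization, and that of $\lo{S4.3}$ needs an axiom of size exponential in $n$. Among cluster-blind extensions of $\lo{S4.2}$, and for $4\leq n\leq k$, containing $\lo{S4.3}$ is exactly what finite axiomatizability requires.

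Two matters are left open. We have not classified these extensions for two or three agents. Nor have we classified all cluster-blind extensions of $\lo{S4}$: heredity is necessary for finite axiomatizability for all $n$ and $k$, but the logics $\lo{S4BW}_{t}$ with $t\geq2$ show that it is not sufficient.

\end{document}
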